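# The Minimax Price of Noncrossing When a Quantile Model Holds at an Unknown Level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile regressions fitted separately are accurate at every level where the model is correct, whatever happens at the other levels. We show that this guarantee can be incompatible with noncrossing. Suppose that the design density is bounded above and below, and that over the quantiles of interest the conditional density lies between two known constants with ratio $\varrho$. For $s$-smooth single-index and additive models with $p$ covariates, separate fits attain the uniform rate $(\log n/n)^{s/(2s+1)}$ in the interior of the design. We prove that the minimax rate of noncrossing estimators is the slower of this rate and $n^{-s/(2s+d)}$, where $d=\lceil m(1-1/\varrho)\rceil$, provided that $m(1-1/\varrho)$ is not an integer. Here $m=2$ for the single-index model and $m=p$ for the additive model. Noncrossing therefore doubles the effective dimension of the first model when $\varrho>2$, and restores the full curse of dimensionality in the second when $\varrho>p$. For general models, we bound the price above and below by a modulus of continuity.

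**KEYWORDS:** Additive model; Crossing quantile curves; Curse of dimensionality; Minimax rate; Single-index model

## 1. Introduction

Quantile regression (QR) describes the effect of covariates $\mathbf X\in\mathbb R^p$ on a response $Y$ through the curves

$$Q_\tau(\mathbf x)=\inf\{y:P(Y\le y\mid \mathbf X=\mathbf x)\ge\tau\};$$

see Koenker (2005). If $Q_\tau$ is only known to be $s$-smooth, it is estimated at a point with the rate $n^{-s/(2s+p)}$ (Chaudhuri 1991). Two standard remedies for this curse of dimensionality are the single-index model (Wu et al. 2010; Kong and Xia 2012; Christou and Akritas 2016),

$$Q_\tau(\mathbf x)=g_\tau(\mathbf x^\top\gamma_\tau),\tag{1.1}$$

and the additive model (Horowitz and Lee 2005),

$$Q_\tau(\mathbf x)=g_{1,\tau}(x_1)+\dots+g_{p,\tau}(x_p).\tag{1.2}$$

Both give one-dimensional rates, and their theory needs the model only at the level being estimated. This is important under heteroscedasticity. If $Y=g(\mathbf X^\top\gamma)+\sigma(\mathbf X)\varepsilon$ with an unstructured scale, then (1.1) typically holds only at the level $P(\varepsilon\le0)$.

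Separately fitted curves can cross, and many methods prevent this. He (1997) used a location-scale restriction. Dette and Volgushev (2008) isotonized and inverted an estimated distribution function. Wu and Liu (2009) and Bondell et al. (2010) imposed constraints. Chernozhukov et al. (2010) proved that rearrangement never increases the error aggregated over levels. Jiang and Yu (2023) constructed a noncrossing estimator for (1.1) with a level-dependent index. They showed that their constraint does not change the limit law of the index estimates when (1.1) holds on a sufficiently coarse grid of levels. In online forecasting, Ding et al. (2025) and Kim et al. (2026) found that sorting can spoil calibration or increase a weighted check loss, and studied other procedures. We know of no earlier minimax lower bound that separates noncrossing estimators from unconstrained ones.

This article asks whether any noncrossing method can keep the guarantee of separate fits, namely accuracy at each level where the model happens to hold. In general none can. To see why, let a lower curve have a ridge of width $h$ in the variable $x_1$, and let a nearby upper curve have a valley of width $h$ in $x_2$. Each feature occupies volume of order $h$ and is easy to estimate. The curves cross only where the ridge meets the valley, on a volume of order $h^2$. At least one curve is wrong there. A noncrossing estimator must decide which, and only about $nh^2$ observations bear on the decision.

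The main contributions, under the conditions stated below, are as follows.

i. We find the minimax rates of noncrossing estimators in (1.1) and (1.2) when the correct level is unknown. Once the density bounds are far enough apart, these rates are polynomially slower than those of separate fits.

ii. We construct an estimator that attains these rates and whose curves all belong to the model. We also determine which grids of levels incur the price and, for widely separated density bounds, which $L_r$ losses do.

iii. For a general model, we bound the price above and below by one modulus of continuity.

Section 2 treats (1.1) and (1.2), and Section 3 treats general models. Section 4 illustrates the rates and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2. Noncrossing Single-Index and Additive Quantile Regression

### 2.1. The Level-Wise Risk

Let $\{Y_i,\mathbf X_i\}_{i=1}^n$ be iid with law $P$ and $\mathbf X_i\in\mathbf D=[-1,1]^p$, where $p\ge2$ is fixed. Fix $0<\tau_0<1/2$ and $0<a<A\le B$. Put $I=[\tau_0,1-\tau_0]$ and $I^+=[\tau_0/2,1-\tau_0/2]$.

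**Condition 1.** The design law $\mu$ is fixed and has a density on $\mathbf D$ that is bounded away from zero and infinity.

**Condition 2.** For all $\mathbf x\in\mathbf D$ and $t\le t'$ in $I^+$, we have $|Q_t(\mathbf x)|\le B$ and

$$a(t'-t)\le Q_{t'}(\mathbf x)-Q_t(\mathbf x)\le A(t'-t).$$

**Remark 2.1.** Condition 2 says that the conditional density lies between $1/A$ and $1/a$ over the relevant quantiles, so $\varrho=A/a$. Such bounds are usual in QR. No continuity of the density in $\mathbf x$ is assumed.

Let $\mathcal P$ be the set of these laws. For a model $\mathcal F$, let $\mathcal P_\tau=\{P\in\mathcal P:Q_\tau\in\mathcal F\}$. Given a set of levels $T\subset I$ and a compact set $S\subset\mathbf D$ with supremum norm $\|\cdot\|_S$, define

$$R(\hat Q)=\sup_{\tau\in T}\ \sup_{P\in\mathcal P_\tau}E_P\|\hat Q_\tau-Q_\tau\|_S.\tag{2.1}$$

An estimator is thus charged only at levels where the model is correct. Let $R_n$ be the infimum of (2.1) over all estimators. Let $R_n^{\rm nc}$ be the infimum over *noncrossing* estimators, for which $\tau\mapsto\hat Q_\tau(\mathbf x)$ is nondecreasing at every $\mathbf x\in S$. Neither infimum requires the curves to lie in $\mathcal F$.

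Fix $s,L>0$, and let $k$ be the largest integer strictly below $s$. Let $\mathcal H(L)$ contain the functions on $\mathbb R$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(s-k)$-Hölder with constant $L$. The two models are

$$\mathcal F_{\rm si}=\{c+g(\mathbf x^\top\gamma):c\in\mathbb R,\ \|\gamma\|_2=1,\ g\in\mathcal H(L)\},$$

$$\mathcal F_{\rm ad}=\Big\{c+\sum_{j=1}^pg_j(x_j):c\in\mathbb R,\ g_j\in\mathcal H(L)\Big\}.$$

### 2.2. The Noncrossing Estimator of $Q_\tau$

Write $\kappa=(A-a)/(A+a)$ and $\operatorname{soft}(v,\eta)=\operatorname{sign}(v)(|v|-\eta)_+$. Choose $\theta\in(\kappa,1)$, a compact set $S'$ of positive measure with $S\subset S'\subset\mathbf D$, and a grid $T_\eta=\{\tau_0,\tau_0+\eta,\dots\}\cap I$.

*Step 0.* From half of the sample, compute uniformly bounded pilot curves $\tilde Q_t\in\mathcal F$, separately for each $t\in T_\eta$. Lemma 4 gives suitable pilots for both models.

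*Step 1.* For each pair $t<t'$ in $T_\eta$, put

$$b=(a+A)(t'-t)/2,\qquad u=\tilde Q_t-\tilde Q_{t'}+b,\qquad \ell=\|u\|_S.$$

If $\ell>b$, say that the two levels are in a *conflict of size* $\ell$.

*Step 2.* For each conflict, put

$$w=\operatorname{soft}(u,\theta\ell)\,1_{S'},\qquad z=\tilde Q_t-\tfrac12\{w+(\theta-\kappa)\ell\operatorname{sign}(u)\},$$

and compute on the other half of the sample

$$Z=\sum_iw(\mathbf X_i)\,[1\{Y_i\le z(\mathbf X_i)\}-t].$$

Level $t$ loses the conflict if $Z>0$. Otherwise $t'$ loses.

*Step 3.* Let $H_t$ be the largest size of a conflict lost by $t$, or zero if there is none. Visit the levels in increasing order of $H_t$. Keep a level unless it is in conflict with one already kept.

*Step 4.* For $\tau\in I$, put $\hat Q_\tau=\tilde Q_{t(\tau)}$, where $t(\tau)$ is the kept level nearest to $\tau$, the smaller one in a tie.

Kept levels $t<t'$ are not in conflict, so

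$$0\le\tilde Q_{t'}-\tilde Q_t\le(a+A)(t'-t)\quad\text{on }S.\tag{2.2}$$

Hence $\hat Q$ is noncrossing, and every $\hat Q_\tau$ belongs to $\mathcal F$. The idea of ranking candidates by their largest defeat is due to Birgé (2006).

### 2.3. Minimax Rates of Estimators

Let $m=2$ for $\mathcal F_{\rm si}$ and $m=p$ for $\mathcal F_{\rm ad}$. Put

$$d=\lceil m(1-a/A)\rceil,\qquad \varepsilon_n=(\log n/n)^{s/(2s+1)},\qquad \delta_n=n^{-s/(2s+d)}.$$

**Condition 3.** The number $m(1-a/A)$ is not an integer.

This excludes $m-1$ values of $A/a$. A *central cube* is a set $[-\rho,\rho]^p$ with $0<\rho<1$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $P$, the levels or the grid.

**Theorem 2.1.** Let $\mathcal F$ be $\mathcal F_{\rm si}$ or $\mathcal F_{\rm ad}$, let $S$ be a central cube, and let $T=I$. Under Conditions 1–3,

$$R_n\asymp\varepsilon_n,\qquad R_n^{\rm nc}\asymp\varepsilon_n+\delta_n.$$

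The estimator of Section 2.2 attains the second rate with $\eta=\varepsilon_n+\delta_n$ and $S'$ a larger central cube. If $d\ge2$, the following also hold.

(i) The bound $R_n^{\rm nc}\ge c\delta_n$ holds for the single point $S=\{0\}$. It remains true if all the curves $Q_t-Q_t(0)$, $0<t<1$, must lie in a fixed $s$-Hölder ball on $\mathbf D$.

(ii) Any estimator with $R(\hat Q)=o(\delta_n)$, and hence any estimator attaining the rate $\varepsilon_n$, crosses with probability tending to one under some sequence of laws in $\bigcup_\tau\mathcal P_\tau$.

In the single-index model, noncrossing does not affect the rate if $A<2a$, and it gives the two-dimensional rate if $A>2a$. In the additive model, $d$ grows linearly with $p$ for every ratio $A/a>1$. If $A>pa$, then $d=p$, so no noncrossing estimator improves on the pointwise rate of unstructured smoothing. For single-index mean regression with $p=2$, Lepski and Serdyukova (2014) obtained $\varepsilon_n$ as the pointwise rate.

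The price also appears in integrated losses.

**Theorem 2.2.** In the setting of Theorem 2.1, let $A>ma$, and replace the norm in (2.1) by that of $L_r(S)$, where $2\le r<\infty$. Then $cn^{-s/(2s+1)}\le R_n\le C\varepsilon_n$ and

$$c\,\psi_n\le R_n^{\rm nc}\le C\psi_n\sqrt{\log n},\qquad \psi_n=n^{-s/(2s+1)}+n^{-(s+m/r)/(2s+m)}.$$

Thus noncrossing costs a power of $n$ exactly when $r>m(2s+1)/\{s(m-1)\}$.

### 2.4. Selection of the Grid

The price can be avoided by reporting fewer levels.

**Theorem 2.3.** In the setting of Theorem 2.1, let $d\ge2$ and take $T=T_{\eta_n}$.

(i) If $\eta_n/\delta_n\to0$, then $R_n^{\rm nc}\ge c\delta_n$, and Theorem 2.1(ii) still holds.

(ii) If $\eta_n/\delta_n\to\infty$, there are pilots for which, with probability tending to one uniformly in $t\in T$ and $P\in\mathcal P_t$, we have $\hat Q_t=\tilde Q_t$ and $\|\hat Q_t-Q_t\|_S\le C\varepsilon_n$.

For (1.1) with $s=2$ and $A>2a$, the critical spacing is $n^{-1/3}$. Jiang and Yu (2023, Theorem 2.1) need only a spacing much larger than $n^{-2/5}$ at the usual bandwidth. There is no contradiction, because they fix the law and assume the model at every grid level.

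## 3. Noncrossing Quantile Regression in a General Model

### 3.1. The Modulus

**Condition 4.** The model $\mathcal F$ is a nonempty class of continuous functions on $\mathbf D$ with uniformly bounded oscillation. If $f\in\mathcal F$, $c\in\mathbb R$ and $0\le\lambda\le1$, then $c+\lambda f\in\mathcal F$.

Both models of Section 2 satisfy this condition. For $0<\theta<1$, define

$$N_\theta(u)^2=\int_{S'}(|u|-\theta\|u\|_S)_+^2\,d\mu,$$

$$\omega_n(\theta)=\sup\{\|u\|_S:u\in\mathcal F-\mathcal F,\ nN_\theta(u)^2\le1\}.\tag{3.1}$$

With $\theta=0$, this would be a modulus of the kind used by Donoho and Liu (1991). In (3.1), only the part of a difference that rises above a fixed fraction of its height counts as evidence.

### 3.2. Risk Bounds for the Estimators

**Theorem 3.1.** Assume Conditions 1, 2 and 4. Let $S'=\mathbf D$, $0<\theta<\kappa$ and $\omega_n=\omega_n(\theta)$. Let $T=I$, or $T=T_\eta$ with $\eta=o(\omega_n)$. Then $R_n^{\rm nc}\ge c\,\omega_n$. Moreover, any estimator with $R(\hat Q)=o(\omega_n)$ crosses on $S$ with probability tending to one under some sequence of laws in $\bigcup_{\tau\in T}\mathcal P_\tau$.

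**Theorem 3.2.** Assume Conditions 1, 2 and 4. Let $\kappa<\theta<1$ and $\omega_n=\omega_n(\theta)$. Apply Steps 1–4 with $n$ observations to any fixed, uniformly bounded pilots in $\mathcal F$, and put $e_t=\|\tilde Q_t-Q_t\|_{S'}$. For every $P\in\mathcal P$, $\tau\in I$ and $t\in T_\eta$ with $|t-\tau|\le\eta$,

$$E\|\hat Q_\tau-Q_\tau\|_S\le C\Big\{e_t+\eta+\omega_n\sqrt{\log(2+\omega_n/\eta)}\Big\}.$$

If $\eta\ge C_1(e_t+\omega_n)$ for a sufficiently large constant $C_1$, then $P(\hat Q_t\ne\tilde Q_t)\le C\exp(-c\eta^2/\omega_n^2)$.

The errors of the other pilots do not enter these bounds. The two theorems combine as follows.

**Corollary 3.1.** Assume Conditions 1, 2 and 4, and take $S=S'=\mathbf D$ and $T=T_{1/n}$. For any fixed $0<\theta_-<\kappa<\theta_+<1$,

$$R_n^{\rm nc}\ge c\{R_n+\omega_n(\theta_-)\},\qquad R_{2n}^{\rm nc}\le C\{R_n+\omega_n(\theta_+)\sqrt{\log n}\}.$$

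## 4. Numerical Illustration

Table 1 evaluates Theorem 2.1 for $s=2$ and $p=10$. For $A/a=12$, Theorem 2.2 shows that the $L_r$ exponent deteriorates when $r>5$ in the single-index model and when $r>25/9$ in the additive model.

**Table 1.** Exponents of $1/n$ in the minimax uniform risk, ignoring logarithms.

| Estimators | $A/a=1.05$ | $A/a=1.5$ | $A/a=3$ | $A/a=12$ |
|---|---|---|---|---|
| Unconstrained, either model | 2/5 | 2/5 | 2/5 | 2/5 |
| Noncrossing, single-index model | 2/5 | 2/5 | 1/3 | 1/3 |
| Noncrossing, additive model | 2/5 | 1/4 | 2/11 | 1/7 |

## 5. Conclusion

When a quantile model holds at an unknown level and the conditional density is only bounded above and below, noncrossing can cost a power of the sample size. For single-index and additive models we have found that power, apart from finitely many ratios of the density bounds.

These are minimax statements. The least favorable conditional densities vary on a spatial scale that shrinks with $n$, and the least favorable links have vanishing amplitude. We claim no price for equicontinuous densities, for a fixed nonconstant link, or for a model known to hold at all levels. Our pilots use the smoothness and the constants in Conditions 1 and 2, and they are not designed for fast computation.

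## Supplementary Material: Proofs

Write $|W|$ for the Lebesgue measure of a set and $F(\cdot\mid\mathbf x)$ for the conditional distribution function. For $t\in I$, $e\in\mathbb R$ and $v\ge0$ in a bounded range,

$$|F(Q_t+e\mid\mathbf x)-t|\le C|e|,\qquad \pm\{F(Q_t+e\pm v\mid\mathbf x)-t\}\ge cv-C|e|.\tag{S.1}$$

Inverting Condition 2 gives the first bound, and the second when $e=0$. For other $e$, use the case $e=0$ and monotonicity if $|e|\le v/2$, and the first bound and monotonicity otherwise.

Constant functions show that $\omega_n(\theta)\ge n^{-1/2}$, and bounded oscillation gives $\omega_n(\theta)\le C$. If $u\in\mathcal F-\mathcal F$ has $\|u\|_S>\omega_n(\theta)$, then $\sqrt nN_\theta(u)>1$. So $u/\{\sqrt nN_\theta(u)\}$ is feasible in (3.1), and

$$nN_\theta(u)^2\ge\|u\|_S^2/\omega_n(\theta)^2.\tag{S.2}$$

### S.1. Proofs for Section 3

**Proof of Theorem 3.1.** Let $\xi$ be independent of $\mathbf X$ and satisfy $P(\xi\le t)=t$ on $I^+$. Give it a smooth positive density with Gaussian tails, so that its log-density has a bounded second derivative. By Taylor's formula, the Kullback–Leibler divergence between $\xi$ and $\xi+v$ is at most $Cv^2$.

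Take $u_0$ feasible in (3.1) with $\|u_0\|_S\ge\omega_n/2$, and put $u=\lambda u_0$ for a small $\lambda>0$. Changing its sign if necessary, we have $\ell:=\|u\|_S=u(\mathbf x_0)$ for some $\mathbf x_0\in S$. Define

$$b=\frac{\theta\ell}{\kappa},\qquad \Delta=\frac{2b}{a+A},\qquad w=\operatorname{soft}(u,\theta\ell),\qquad \sigma=\frac{b-u+w}{\Delta}.$$

Since $|u-w|\le\kappa b$, we have $a\le\sigma\le A$. By Condition 4, $u-b=f_1-f_2$ for some $f_1,f_2\in\mathcal F$ bounded by $C\lambda$. Let $\tau_1=\tau_0$ and $\tau_2=\tau_0+\Delta$. Define $P_j$ by

$$Y=f_j(\mathbf X)+\sigma(\mathbf X)(\xi-\tau_j),\qquad j=1,2.\tag{S.3}$$

Under $P_j$, $Q_t=f_j+\sigma\,(t-\tau_j)$ for $t\in I^+$. Thus $\tau_2\in I$ and $P_j\in\mathcal P_{\tau_j}$ when $\lambda$ is small.

The two conditional laws differ by the translation $f_1-f_2+\sigma\Delta=w$. The divergence between the samples is therefore at most $CnN_\theta(u)^2\le C\lambda^2$. By Pinsker's inequality, their total variation distance is at most $C\lambda$.

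We have $f_1(\mathbf x_0)-f_2(\mathbf x_0)=(1-\theta/\kappa)\ell>0$. If $|\hat Q_{\tau_j}(\mathbf x_0)-f_j(\mathbf x_0)|$ is less than half of this number for both $j$, the estimator crosses. Apply Markov's inequality under each $P_j$, and transfer the second bound to $P_1$. This gives

$$P_1\{\hat Q_{\tau_1}(\mathbf x_0)>\hat Q_{\tau_2}(\mathbf x_0)\}\ge1-C\lambda-\frac{C\,R(\hat Q)}{\lambda\,\omega_n}.\tag{S.4}$$

For a noncrossing estimator the left side is zero, and a small fixed $\lambda$ gives the first claim. The second follows by letting $\lambda\to0$ slowly. On a grid, $\Delta/\eta\to\infty$ provided that $\lambda$ decreases slowly enough. We can then reduce $\lambda$ by at most one half to make $\Delta$ a multiple of $\eta$. ∎

**Proof of Theorem 3.2.** Consider a conflict between levels $t<t'$, and put $\zeta=(\theta-\kappa)\ell/2$. Condition 2 gives $|Q_t-Q_{t'}+b|\le\kappa b\le\kappa\ell$. Where $w\ne0$,

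$$\operatorname{sign}(u)(z-Q_t)=\operatorname{sign}(u)(\tilde Q_t-Q_t)-|w|/2-\zeta.$$

If $e_t\le\zeta$, this is at most $-|w|/2$. If $e_{t'}\le\zeta$, it is at least $|w|/2$, because

$$\operatorname{sign}(u)(\tilde Q_t-Q_t)\ge|u|-\kappa\ell-\zeta=|w|+\zeta.$$

By (S.1), each summand of $Z$ has mean at most $-cN_\theta(u)^2$ in the first case and at least $cN_\theta(u)^2$ in the second. The summands are bounded, with second moment at most $N_\theta(u)^2$. By Bernstein's inequality, a level whose error is at most $\zeta$ loses with probability at most $\exp\{-cnN_\theta(u)^2\}$.

Now fix $t\in T_\eta$ and $v\ge v_0:=\max\{2e_t/(\theta-\kappa),\omega_n\}$. A conflict with a level at distance $j\eta$ from $t$ has size greater than $aj\eta$. Applying (S.2) to the conflicts of size greater than $v$, we obtain

$$P(H_t>v)\le2\sum_{j\ge1}e^{-c(v^2+j^2\eta^2)/\omega_n^2}\le C\,\frac{\omega_n}{\eta}\,e^{-cv^2/\omega_n^2}.\tag{S.5}$$

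There is a kept level $t_1$ with $|t_1-t|\le H_t/a$ and $\|\tilde Q_{t_1}-\tilde Q_t\|_S\le2H_t$. This is clear if $t$ is kept. Otherwise $t$ is in conflict with a kept level $t_1$ for which $H_{t_1}\le H_t$. One of the two lost that conflict, so $b<\ell\le H_t$, which gives both bounds.

Since $|t(\tau)-t_1|\le2|t_1-\tau|$, (2.2) and Condition 2 give

$$\|\hat Q_\tau-Q_\tau\|_S\le e_t+C(H_t+\eta).\tag{S.6}$$

Integrating the smaller of one and the bound (S.5) proves the first claim. For the second, $H_t>0$ implies $H_t>a\eta\ge v_0$, so (S.5) applies. If $H_t=0$, every level in conflict with $t$ is visited later, and $t$ is kept. ∎

**Proof of Corollary 3.1.** The lower bound follows from $R_n^{\rm nc}\ge R_n$ and Theorem 3.1, since $1/n=o(\omega_n)$. For the upper bound, take an estimator with risk at most $R_n+1/n$. Replace each curve by a point of $\{f\in\mathcal F:\|f\|_{\mathbf D}\le B\}$ that is nearest to within $1/n$. At a correct level, the expected error is then at most $2R_n+3/n$. Apply Theorem 3.2 with $n$ further observations. ∎

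### S.2. The Modulus of the Two Models

From now on $\mathcal F$ is $\mathcal F_{\rm si}$ or $\mathcal F_{\rm ad}$. Put $\kappa_j=j/(2m-j)$ for $0\le j\le m$. The numbers $\kappa-\kappa_j$ and $m(1-a/A)-j$ have the same sign. Condition 3 therefore gives $\kappa_{d-1}<\kappa<\kappa_d$.

**Lemma 1.** Let $S_1\subsetneq S_2$ be central cubes, $u\in\mathcal F-\mathcal F$, and $0<\ell\le\min(1,\|u\|_{S_1})$.

(i) For each $\theta\in(0,1)$, there is a cube $K\subset S_2$ of side $c\ell^{1/s}$ on which $u$ has constant sign and $|u|\ge\theta\ell$.

(ii) For $1\le j\le m$ and $0<\theta<\kappa_j$, the set $\{\mathbf x\in S_2:|u|\ge\theta\ell\}$ has measure at least $c\ell^{j/s}$.

*Proof.* (i) Let $\Pi$ be the Taylor polynomial of degree $k$ at a maximizer of $|u|$ on $S_1$, and put $\alpha=(1-\theta)/2$. On a cube $K_0\subset S_2$ of side $h_0=c\ell^{1/s}$ around that point, $|u-\Pi|\le\alpha\ell$. Also $M:=\|\Pi\|_{K_0}\ge\ell$. By equivalence of norms on polynomials of degree $k$, $\|\nabla\Pi\|\le CM/h_0$ on $K_0$. Hence $\Pi$ has constant sign and $|\Pi|\ge(1-\alpha)M$ on a subcube of side $ch_0$. There $u$ has the same sign and $|u|\ge\theta\ell$.

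(ii) Apply (i) with $\theta/\kappa_j$ in place of $\theta$, inside a central cube strictly between $S_1$ and $S_2$. Let $h$ be the side of $K$, and let $V$ be uniform on $K$.

Suppose first that $u$ is a difference of single-index functions with directions $\gamma$ and $\gamma'$. Then $u$ is invariant along a subspace of dimension $p-2$. Translating $K$ by a small fixed ball in that subspace sweeps out a volume of at least $ch^2$. This settles $j=2$.

For $j=1$, let $U$ and $U'$ be uniform on small fixed balls in $\gamma^\perp$ and $\gamma'^\perp$, with $V,U,U'$ independent. Then

$$u(V)=u(V+U)+u(V+U')-u(V+U+U').$$

Since $\kappa_1=1/3$, at least one of the three points on the right lies in the set in (ii). Each has a density bounded by $C/h$. The set therefore has measure at least $ch$.

Suppose next that $u$ is additive. Let $U$ be uniform on $S_2$ and independent of $V$. For $J\subset\{1,\dots,p\}$, let $U^J$ take its coordinates in $J$ from $V$ and the others from $U$. Then

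$$\binom pj^{-1}\sum_{\#J=j}u(U^J)=\frac jp\,u(V)+\Big(1-\frac jp\Big)u(U).$$

So $|u|\ge\kappa_j|u(V)|\ge\theta\ell$ at $U$ or at one of the points $U^J$. All these points have densities bounded by $Ch^{-j}$, which proves the claim. ∎

**Lemma 2.** Let $\kappa_{d-1}<\theta<\kappa_d$. For central cubes $S\subsetneq S'$, we have $\omega_n(\theta)\le C\delta_n$. For $S=\{0\}$ and $S'=\mathbf D$, we have $\omega_n(\theta)\ge c\delta_n$.

*Proof.* Let $u$ be feasible with $\ell=\|u\|_S\le1$. Lemma 1(ii), with a threshold between $\theta$ and $\kappa_d$, gives $1/n\ge N_\theta(u)^2\ge c\ell^{2+d/s}$. Hence $\ell\le C\delta_n$. A feasible function with $\ell>1$ could be scaled down to $\ell=1$, so none exists for large $n$.

For the lower bound, take a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. With $h=n^{-1/(2s+d)}$ and $\beta=c_0h^s$, put

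$$u(\mathbf x)=\beta\Big\{\sum_{j=1}^m\phi(x_j/h)-\frac{d-1}2\Big\}.\tag{S.7}$$

For small $c_0$, this belongs to $\mathcal F-\mathcal F$. Let $E$ be the set where at least $d$ of $|x_1|,\dots,|x_m|$ are below $h$. Outside $E$, we have $|u|\le\beta(d-1)/2=\kappa_{d-1}u(0)$. Thus $N_\theta(u)^2\le C\beta^2h^d\le1/n$, while $u(0)\ge\beta=c_0\delta_n$. ∎

### S.3. The Pilot Estimators

The next lemma fits a curve by residual signs, in the spirit of Dümbgen and Johns (2004). In its applications, $\mathcal G$ may be replaced by a countable dense subset to ensure measurability.

**Lemma 3.** Let $t\in I$ and $\eta>0$. Let $\mathcal G$ be a class of functions and $\mathcal W$ a finite family of subsets of $\mathbf D$ of positive measure. Put

$$\nu_W=\eta+\sqrt{\log(n\,\#\mathcal W)/(n|W|)}.$$

There is an estimator $\check f\in\mathcal G$ with the following property. Suppose that $P\in\mathcal P$, and that $f^*\in\mathcal G$ satisfies $\int_W|f^*-Q_t|\,d\mathbf x\le C_0\eta|W|$ for all $W\in\mathcal W$. Then, with probability at least $1-6/n$, for all $W\in\mathcal W$ and $0<v\le1$,

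$$\inf_W(\check f-f^*)\ge v\ \text{ or }\ \sup_W(\check f-f^*)\le-v\quad\Longrightarrow\quad v\le C\nu_W.$$

*Proof.* Discard the sets with $\nu_W>1$, for which the claim is trivial. Define

$$Z_W(f)=\frac1{n|W|}\sum_i1_W(\mathbf X_i)[1\{Y_i\le f(\mathbf X_i)\}-t].$$

Let $\check f$ minimize $\max_W|Z_W(f)|/\nu_W$ over $\mathcal G$. The criterion takes finitely many values, so a minimizer exists.

Fix a large constant $M$. By Bernstein's inequality, with probability at least $1-6/n$, all the variables $Z_W(f^*)$ and $Z_W(f^*\pm M\nu_W)$ are within $C\nu_W$ of their means. By (S.1) and minimality, $|Z_W(\check f)|\le C_2\nu_W$ for all $W$. If $M\nu_W\le1$, then (S.1) also gives

$$\pm Z_W(f^*\pm M\nu_W)\ge(cM-C)\nu_W>C_2\nu_W.$$

Since $Z_W$ is nondecreasing in $f$, the implication holds with the constant $M$. It is trivial if $M\nu_W>1$. ∎

**Lemma 4.** Let $S'$ be a central cube, and let $\varepsilon_n\le\eta\to0$. For each $t\in I$, there is an estimator $\tilde Q_t\in\mathcal F$, bounded by $B+1$, such that

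$$P(\|\tilde Q_t-Q_t\|_{S'}>C\eta)\le C/n$$

whenever $P\in\mathcal P$ and $\|Q_t-f\|_{\mathbf D}\le A\eta$ for some $f\in\mathcal F$.

*Proof.* It suffices to find any estimator with this accuracy. We can then take an approximate projection in $\|\cdot\|_{S'}$ onto the members of $\mathcal F$ bounded by $B+1$. Put $h=\eta^{1/s}$, so that $nh\eta^2\ge\log n$. Fix central cubes $S'\subsetneq S_2\subsetneq S_3$. Each construction has two stages, which use independent halves of the data. We work on the events supplied by Lemma 3.

*Single-index model.* Take a net of the unit sphere with mesh $\eta^{1/\min(s,1)}$ and at most $n^C$ points. For each direction $\gamma$ in the net, apply Lemma 3 to the members of $\mathcal F$ with that direction. Let $\mathcal W$ consist of the slabs $\{\mathbf x\in\mathbf D:jh\le\mathbf x^\top\gamma\le(j+1)h\}$, $j\in\mathbb Z$, that meet $S_3$. They have measure at least $ch$, so $\nu_W\le C\eta$.

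For the direction nearest to that of $f$, the class contains an $f^*$ with $\|f^*-Q_t\|_{\mathbf D}\le C\eta$. Suppose that $\|\check f-f^*\|_{S_2}\ge M\eta$ for a large constant $M$. By Lemma 1(i), there is a cube in $S_3$ of side at least $2h$ on which $\check f-f^*$ has constant sign and magnitude at least $M\eta/2$. The difference depends only on $\mathbf x^\top\gamma$, so the same holds on a whole slab in $\mathcal W$. This contradicts Lemma 3. Hence one of the candidates is within $C\eta$ of $Q_t$ on $S_2$.

In the second stage, let $\mathcal G$ be the set of candidates and let $f^*$ now denote the accurate one. Let $\mathcal W$ consist of the nonnull sets $\{\mathbf x\in S_2:f_1-f_2\ge M'\eta/4\}$ with $f_1,f_2\in\mathcal G$. Suppose that $\|\check f-f^*\|_{S'}\ge M'\eta$. By Lemma 1(ii) with $j=1$ and $\theta=1/4$, one of the two sets formed from $\check f$ and $f^*$ has measure at least $ch$. Lemma 3 then gives $M'\eta/4\le C\eta$, which is false for large $M'$.

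*Additive model.* We follow the two-stage plan of Horowitz and Lee (2005). Let $\mathcal G$ be a minimal $\eta$-net of $\{f_1\in\mathcal F:\|f_1\|_{\mathbf D}\le B+1\}$ in the supremum norm. The entropy bound for Hölder balls gives $\log\#\mathcal G\le C\eta^{-1/s}\le Cn\eta^2$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Let $\mathcal W$ consist of the nonnull sets $\{f_1-f_2\ge j\eta\}$ with $f_1,f_2\in\mathcal G$ and integers $1\le j\le1/\eta$. Then $\nu_W\le C\eta(1+|W|^{-1/2})$.

Let $\bar f$ be the resulting estimator and $f^*$ the net point nearest to $f$. By Lemma 3, the set $\{|\bar f-f^*|\ge j\eta\}$ has measure at most $C/j^2$. Summing over $j$ and using boundedness gives $\int_{\mathbf D}|\bar f-f|\le C\eta$.

Write $f-\bar f=c_0+\sum_lg_l(x_l)$ with $\int_{-1}^1g_l=0$. Integrating out coordinates shows that $|c_0|$ and every $\int_{-1}^1|g_l|$ are at most $C\eta$. For each $j$, apply Lemma 3 to the class $\{\bar f+g(x_j):g\in\mathbb R+\mathcal H(2L)\}$, with slabs of width $h$ in $x_j$. Its hypothesis holds for $f^*=\bar f+g_j$, because $f-f^*$ does not depend on $x_j$ and has $L_1$ norm at most $C\eta$. The slab argument above gives an estimate $\check g_j$ within $C\eta$ of $g_j$ on $S'$. The required estimator is $\bar f+\sum_j\check g_j$. ∎

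### S.4. Proofs for Section 2

**Proof of Theorem 2.1.** Lemma 4 with $\eta=\varepsilon_n$ gives $R_n\le C\varepsilon_n$.

The converse is the usual univariate bound. We use Fano's lemma in this form: if $M+1\ge3$ hypotheses are $2v$-separated and their divergences from the first are at most $(\log M)/10$, then the minimax risk is at least $cv$ (Tsybakov 2009, Theorem 2.5). Take $Y=f(\mathbf X)+a(\xi-\tau_0)$ and $h=\varepsilon_n^{1/s}$. Let $f$ be zero or one of $M\asymp1/h$ disjoint bumps $c_0h^s\phi\{(x_1-z_j)/h\}$ centered in $S$. The divergences are at most $Cc_0^2\log n$, so $R_n\ge c\varepsilon_n$.

Now let $\eta=\varepsilon_n+\delta_n$ and $\theta\in(\kappa,\kappa_d)$. If $P\in\mathcal P_\tau$ and $|t-\tau|\le\eta$, then $\|Q_t-Q_\tau\|_{\mathbf D}\le A\eta$, so Lemma 4 applies at level $t$. Theorem 3.2 and Lemma 2 give $R_n^{\rm nc}\le C\eta$.

Next apply Theorem 3.1 and Lemma 2 with $S=\{0\}$ and $\theta\in(\kappa_{d-1},\kappa)$. This gives the lower bound $c\delta_n$ at the origin, and hence on every central cube. It also gives (ii). Together with $R_n^{\rm nc}\ge R_n$, this establishes the rates.

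It remains to make all the curves smooth in (i). In the proof of Theorem 3.1, use the function (S.7) with $c_0$ small, and take $f_1=\beta\phi(x_1/h)$ and $f_2=f_1-u+b$. Replace $w$ by $u-\ell\chi(u/\ell)$, where $\chi$ is smooth, $|\chi|\le\theta$, and $\chi(v)=v$ for $|v|\le\kappa_{d-1}$. Then $w=O(\beta)$ vanishes outside $E$, so the divergence bound is preserved. Also $\sigma\in[a,A]$ is now a fixed smooth function of $\mathbf x/h$.

Under both laws (S.3), replace $Y$ by $G\{Y/\sigma(\mathbf X),\mathbf X\}$, where

$$G(v,\mathbf x)=av+\{\sigma(\mathbf x)-a\}\int_0^v\phi\{y/(M\beta)\}\,dy$$

and the constant $M$ satisfies $|f_j/\sigma|\le M\beta/2$. This invertible transformation leaves the divergence unchanged. It preserves Condition 2, because $G(0,\mathbf x)=0$ and $a\le\partial_vG\le\sigma$.

If $\xi_t$ is the $t$th quantile of $\xi$, the new curves are $G(\xi_t-\tau_j+f_j/\sigma,\mathbf x)$. The curve at level $\tau_j$ is still $f_j$. Every curve is a constant plus $\beta\Psi_t(\mathbf x/h)$, where $\Psi_t$ and each of its derivatives are bounded uniformly in $t$ and $n$. Since $\beta=c_0h^s$, the $s$-Hölder norm of the second term is at most $Cc_0$. ∎

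**Proof of Theorem 2.2.** Here $d=m$, and $R_n\le C\varepsilon_n$ follows from Theorem 2.1. For the lower bound on $R_n$, use sums of the univariate bumps above with $h=n^{-1/(2s+1)}$. The Varshamov–Gilbert lemma gives $e^{c/h}$ such sums that are $cc_0h^s$-separated in $L_2(S)$ (Tsybakov 2009, Lemma 2.9). Their divergences are at most $Cc_0^2/h$, so Fano's lemma gives $R_n\ge cn^{-s/(2s+1)}$.

For the second term of $\psi_n$, use (S.3) with the function (S.7). Then $f_1-f_2\ge c\beta$ on a subset of $S$ of measure $ch^m$. Every noncrossing estimator therefore satisfies

$$\|\hat Q_{\tau_1}-f_1\|_{L_r(S)}+\|\hat Q_{\tau_2}-f_2\|_{L_r(S)}\ge c\beta h^{m/r}.$$

The argument for (S.4) gives $R_n^{\rm nc}\ge cn^{-(s+m/r)/(2s+m)}$.

For the upper bound we use the multiplicative weights of Cesa-Bianchi et al. (2007), in a scheme like those used for omniprediction (Gibbs and Tibshirani 2025). Split the sample into three equal parts, and let $P\in\mathcal P_\tau$. The first part gives the estimator $\hat Q$ of Theorem 2.1. The second gives the pilots of Lemma 4 on the grid $T_{\varepsilon_n}$. Let $t_*$ be the largest level of this grid not exceeding $\tau$. By Lemma 4, (S.5) and (S.6), with probability at least $1-C/n$,

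$$\|\hat Q_\tau-Q_\tau\|_S\le\delta':=C\delta_n\sqrt{\log n},\qquad \|\tilde Q_{t_*}-Q_{t_*}\|_S\le\eta':=C\varepsilon_n.$$

Condition on the first two parts and assume this event. All curves are bounded, so its complement contributes $O(1/n)$ to the risk.

Process the third part sequentially, starting with weights $\pi_{1t}=1$. At step $i$ and $\mathbf x\in S$, let $(q_{it}(\mathbf x))_t$ be the minimizer of least Euclidean norm of

$$\sum_t\pi_{it}\,(|q_t-\tilde Q_t(\mathbf x)|-\eta')_+^2$$

over nondecreasing vectors $(q_t)$. Truncation shows that $|q_{it}|\le B+1$. Put $w_{it}=\operatorname{soft}(q_{it}-\tilde Q_t,\eta')$ on $S$, and $w_{it}=q_{it}=0$ elsewhere. For a small constant $\alpha>0$, define

$$V_{it}=w_{it}(\mathbf X_i)[1\{Y_i\le q_{it}(\mathbf X_i)\}-t],\qquad \pi_{i+1,t}=\pi_{it}(1+\alpha V_{it}).$$

A small step from the minimizer in the direction $(t-1\{Y_i\le q_{it}\})_t$ preserves monotonicity. First-order optimality therefore gives $\sum_t\pi_{it}V_{it}\le0$. Hence the total weight never exceeds the number of levels, which is at most $n$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get

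$$\sum_i(V_{it_*}-\alpha V_{it_*}^2)\le\alpha^{-1}\log n.$$

Given the past and $\mathbf X_i$, (S.1) shows that $V_{it_*}$ has mean at least $c\,w_{it_*}(\mathbf X_i)^2$. Also $V_{it_*}^2\le w_{it_*}(\mathbf X_i)^2$. For $\alpha\le c/2$, it follows that $\sum_iE\int w_{it_*}^2\,d\mu\le C\log n$.

Let $\bar Q_\tau$ be the average of the curves $q_{it_*}$ over $i$, and put $v=(|\bar Q_\tau-\tilde Q_{t_*}|-\eta')_+$. By convexity, $E\int_Sv^2\le C\log n/n$. The final estimator is the pointwise median of $\hat Q_\tau-\delta'$, $\bar Q_\tau$ and $\hat Q_\tau+\delta'$. It is nondecreasing in $\tau$ on $S$, and its error is at most $C\varepsilon_n+\min(v,2\delta')$. By Jensen's inequality, its $L_r$ risk is at most

$$C\varepsilon_n+C(\delta')^{1-2/r}(\log n/n)^{1/r}\le C\psi_n\sqrt{\log n}.\qquad∎$$

**Proof of Theorem 2.3.** Part (i) follows from Theorem 3.1 and Lemma 2. For (ii), compute the pilots of Lemma 4 with accuracy $\varepsilon_n$ at the levels of $T_{\eta_n}$. At a correct level, $e_t\le C\varepsilon_n$ with probability at least $1-C/n$. By Lemma 2, $\omega_n(\theta)\le C\delta_n$ for $\theta\in(\kappa,\kappa_d)$. Both bounds are $o(\eta_n)$, so the last claim of Theorem 3.2 applies. ∎
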